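# Scalable Virality Maximization in Continuous-Time Diffusion Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $C$ sources and a deadline, where should a campaign start to have the best chance of reaching $K$ nodes? This viral probability is not submodular, and the sources with the largest expected influence may have no chance at all. We show that the $1-1/e$ guarantee of influence maximization extends from the mean of the cascade size to its upper tail, in every directed network with independent transmission times. For every $\theta>0$, a greedy algorithm finds sources whose cascade size $N$ satisfies $\mathbb E\,e^{\theta N}\ge \mathbb E\,e^{(1-1/e)\theta N^*}$, up to sampling error, where $N^*$ is the cascade size of any $C$ sources. If some $C$ sources reach $K$ nodes with probability $p$, we can find $C$ sources that reach $(1-1/e-\epsilon)K$ nodes with probability $(p/4)^{O(1/\epsilon)}$. We can also find $C$ sources that reach a constant fraction of $K$ with probability $(1-1/e-\epsilon)p$. Both constants $1-1/e$ are optimal. When no single source dominates the cascade and $p\le1/2$, we reach $(1-1/e-\epsilon)K$ nodes with no loss in probability. For fixed $\epsilon$, these tail guarantees take time polynomial in $C$ and $1/p$ and nearly linear in the network size.

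## 1 Introduction

The theory of influence maximization is largely about averages. The expected cascade size is submodular in the set of sources [1], so the greedy algorithm attains a $1-1/e$ fraction of its maximum [2]. This remains true in continuous-time diffusion networks with a deadline [3, 4], where Du, Song, Gomez-Rodriguez and Zha [5] made the approach scalable using Cohen's least-label lists [6]. For the discrete independent cascade model, reverse sampling [7] has recently led to nearly linear running time for every budget [8, 9].

However, the question that motivates [5] is whether a story will reach a million pages within a month. This concerns the probability of a large cascade, and large cascades are usually rare. A source that infects $K$ nodes with probability $p$ has less expected influence than one that always infects $2pK$ nodes, although only the first can go viral.

Much less is known about objectives of this kind. Zhang et al. [10] showed that the probability of reaching a threshold is not submodular. Their algorithm for minimizing the number of sources has an additive error governed by the standard deviation of the cascade size, which they bound for one-way bipartite graphs. On the risk-averse side, conditional value at risk is inapproximable for general stochastic submodular functions [11], and the algorithms of [12, 13] return distributions over sets. General utilities can be handled for sums of independent variables [14], but cascades from different sources share both edges and nodes. To our knowledge, no multiplicative guarantee was known for the upper tail in general networks.

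There are two difficulties. First, sources can be complementary: each may be useless until several others have been chosen. Second, submodularity in each realization is of little help. If edges could be arbitrarily correlated, we could let exactly the vertices of a random hyperedge infect their private followers, and the problem would contain densest $C$-subhypergraph.

We propose ViralMax, a greedy algorithm that maximizes an exponential potential of the cascade size. Its analysis treats a rare cascade as a change of measure whose cost is relative entropy. We divide this cost among the optimal sources, and show that each source can bring its part of the cascade to the current solution while paying only its own part of the cost. This yields the guarantee for exponential moments (Theorem 1) and three guarantees for the viral probability (Theorems 2–4). Theorem 5 shows that the constants $1-1/e$ cannot be improved.

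The analysis borrows several ideas. Coupling measures one coordinate at a time comes from the transportation inequalities of Marton [15] and Talagrand [16]. Charging disjoint sets of edges to different sources is in the spirit of the van den Berg–Kesten inequality [17]. The weights in Theorem 1 are those of the distorted greedy algorithm for a submodular function minus a linear cost [18]. The new ingredient is Lemma 1, which lets entropy play the role of that linear cost.

## 2 Continuous-Time Diffusion Networks

We use the model of [3, 5], with no restriction on the transmission laws.

**Independent cascade model.** Each edge $e$ of a directed network $\mathcal G=(\mathcal V,\mathcal E)$ has an independent transmission time $\tau_e\in[0,\infty]$, which we can sample in constant time. Fix a time window $T$. The cascade $\mathcal N(A)$ of a source set $A$ consists of the nodes within shortest-path distance $T$ of $A$. Taking $\tau_e\in\{0,\infty\}$ gives the discrete model of [1]. Sources are chosen from a given set of at least $C$ *candidates*, which may be all of $\mathcal V$.

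**Configurations.** We write $\tau_e$ as a nonincreasing function of a uniform variable $x_e\in[0,1]$. A configuration is a point $x\in\Omega=[0,1]^{\mathcal E}$, and $\mathcal N(A;x)$ can only grow when coordinates of $x$ increase.

**Territories.** Fix a source set $A^*$ and run Dijkstra's algorithm from it up to time $T$, settling the sources first and breaking ties by a fixed rule. Each source *owns* itself. Every other settled node has the same owner as its parent, and an edge has the same owner as its tail. The *territory* $\mathcal V_a(x)$ is the set of nodes owned by $a\in A^*$. We will use three properties.

- The territories partition $\mathcal N(A^*;x)$.
- Source $a$ reaches all of $\mathcal V_a(x)$ by time $T$ along edges that it owns.
- The owner of an edge is known before the algorithm reads its transmission time.

## 3 Virality Maximization Problem in Continuous-Time Diffusion Networks

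Given a target $K\ge1$, the *viral probability* of $A$ is $\Pr\{|\mathcal N(A)|\ge K\}$. We want to maximize it subject to $|A|\le C$. Throughout, $A^*$ denotes a set of $C$ candidates against which we compete, and

$$\beta=1-1/e,\qquad S(A)=|\mathcal N(A)|/K .$$

The viral probability can be zero for every set with fewer than $C$ sources, so it gives a greedy algorithm no guidance. We instead take a bounded nondecreasing function $\phi$ and use the potential

$$\Lambda_\phi(A)=\ln \mathbb E\,e^{\phi(S(A))}. \tag{1}$$

These potentials are not submodular either. Consider $\ln\mathbb E\,e^{|\mathcal N(A)|}$ and disjoint node sets $B$ and $M$. Let source $a$ infect $B\cup M$ through one edge that fires with probability $\pi$. Let $b$ always infect $B$, and let $c$ always infect $M$. If $|B|\gg\ln(1/\pi)\gg|M|\gg1$, then $c$ adds about $1$ to the potential of $\{a\}$, but about $|M|$ to that of $\{a,b\}$.

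## 4 An Entropy Perspective on Rare Cascades

For a probability density $w$ on a unit cube, let $H(w)=\int w\ln w$ be its entropy relative to the uniform law. Conditioning on an event of probability $p$ gives $H(w)=\ln(1/p)$. The Gibbs variational principle states that, for bounded $G$,

$$\int G\,w\;\le\;\ln\int e^{G}+H(w), \tag{2}$$

with equality when $w\propto e^G$. Thus $\Lambda_\phi(A)$ is the best expected reward that $A$ can obtain by biasing the transmission times, minus the entropy of the bias.

Two observations drive the analysis. First, two biases on one edge can be served together: we can couple them so that the faster of the two transmission times costs at most the sum of their entropies. Second, if we reveal edges in the order in which the cascade of $A^*$ reads them, we know whom to charge for each edge before drawing it. Together they give the following replacement for submodularity (see Appendix A for the proof).

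**Lemma 1.** *Let $A\subseteq\mathcal V$, let $\phi,\phi'$ be bounded and nondecreasing, and let $w$ be a bounded density on $\Omega$. There are jointly distributed configurations $X$, with density proportional to $e^{\phi(S(A;x))}$, and $Y$, with density $w$, such that the variables*

$$s=S(A;X),\qquad v_a=|\mathcal V_a(Y)\setminus\mathcal N(A;X)|/K\quad(a\in A^*)$$

*satisfy $s+\sum_a v_a\ge S(A^*;Y)$ and*

$$\frac1C\sum_{a\in A^*}\Lambda_{\phi'}(A\cup\{a\})\;\ge\;\Lambda_\phi(A)+\mathbb E\Big[\frac1C\sum_{a\in A^*}\phi'(s+v_a)-\phi(s)\Big]-\frac{H(w)}{C}. \tag{3}$$

The important feature is the factor $1/C$ in the last term. Over $C$ greedy rounds, we pay for the rare event only once. The coupling appears only in the analysis.

## 5 Efficient Maximization of Exponential Moments

### 5.1 Estimating the Potentials

Fix a configuration and give the nodes independent $\mathrm{Exp}(1)$ labels. The least label in $\mathcal N(A)$ is exponential with rate $|\mathcal N(A)|$. Cohen's algorithm [6] finds the least label in $\mathcal N(\{a\})$, for all $a$ together, in expected time $\tilde O(|\mathcal E|+|\mathcal V|)$. As in [5], taking minima then gives the least label for every set $A\cup\{a\}$. From $m$ labelings with least labels $r^1,\dots,r^m$, we estimate the cascade size by $m/\sum_u r^u$.

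### 5.2 Overall Algorithm

The algorithm takes a sequence of functions $\phi_1,\dots,\phi_C$.

> **Virality Maximization (ViralMax).** Start with $A_0=\emptyset$. For $k=1,\dots,C$:
>
> 1. Draw $n$ fresh configurations, each with $m$ labelings.
> 2. In each configuration, compute the estimate $\hat S$ of $S(A_{k-1}\cup\{a\})$ for every candidate $a$.
> 3. Set $A_k=A_{k-1}\cup\{a\}$ for the candidate with the largest average of $e^{\phi_k(\hat S)}$.

We call a round *$\eta$-accurate* if its choice maximizes $\Lambda_{\phi_k}(A_{k-1}\cup\{a\})$ up to an additive error $\eta$. The sampling cost is as follows (see Appendix B).

**Lemma 2.** *Let $\eta\le1\le\Gamma$, and let $\phi_k$ be nondecreasing, $\Gamma$-Lipschitz and constant on $[1,\infty)$. Suppose some candidate has $\Lambda_{\phi_k}(A_{k-1}\cup\{a\})\ge\phi_k(1)+\ln\pi$. With*

$$n=O\big(\pi^{-1}\eta^{-2}\log(|\mathcal V|/\delta)\big),\qquad m=O\big(\Gamma^2\eta^{-2}\log(n|\mathcal V|/\delta)\big),$$

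*round $k$ is $\eta$-accurate with probability at least $1-\delta$. It takes expected time $\tilde O(nm(|\mathcal E|+|\mathcal V|))$.*

Now let $f(A)=\min\{S(A),1\}$ and $q=1-1/C$. Our first guarantee is proved in Appendix C.

**Theorem 1.** *Let $\theta>0$ and run ViralMax with $\phi_k(s)=\theta q^{C-k}\min\{s,1\}$. If all rounds are $\eta$-accurate, then for every set $A^*$ of $C$ candidates,*

$$\mathbb E\,e^{\theta f(A_C)}\;\ge\;e^{-C\eta}\;\mathbb E\,e^{(1-1/e)\,\theta f(A^*)} .$$

Lemma 2 applies here with $\pi=e^{-\theta}$, and taking $K=|\mathcal V|$ removes the truncation. With exact rounds and $\theta\to0$, the theorem reduces to the classical guarantee for expected influence. Larger values of $\theta$ look further into the tail, and the constant stays the same.

## 6 Virality Maximization

We now turn to the viral probability itself. Each algorithm below receives $p\in(0,1]$ and $\epsilon\in(0,1/10]$. It returns at most $C$ candidates, and meets its guarantee with probability at least $1-\delta$ over its own randomness. We write

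$$\mathcal T=\mathrm{poly}\big(C,1/\epsilon,\log(|\mathcal V|/(p\delta))\big)\cdot(|\mathcal E|+|\mathcal V|).$$

The first result has the optimal loss in cascade size (see Appendix C).

**Theorem 2.** *Suppose $\Pr\{|\mathcal N(A^*)|\ge K\}\ge p$. In time $(4/p)^{1/\epsilon}\,\mathcal T$ we can find $A$ with*

$$\Pr\{|\mathcal N(A)|\ge(1-1/e-\epsilon)K\}\;\ge\;(p/4)^{1+1/(e\epsilon)} .$$

The second has the optimal loss in probability (see Appendix D).

**Theorem 3.** *Suppose $\Pr\{|\mathcal N(A^*)|\ge K\}\ge p$. In time $\mathcal T/p$ we can find $A$ with*

$$\Pr\{|\mathcal N(A)|\ge\alpha K\}\;\ge\;(1-1/e-\epsilon)\,p,$$

*where $\alpha=\Omega(1/\log(1/\epsilon))$. If $p\le\epsilon^{1+1/\epsilon}$, we can take $\alpha=1/4-2\epsilon$.*

Neither theorem assumes anything about the graph or the concentration of the cascade size. In particular, the losses in Theorem 3 do not grow as the event becomes rarer.

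The loss in probability disappears if the target can be met while crediting each source with at most a small constant fraction of it (see Appendix E).

**Theorem 4.** *Let $p\le1/2$ and $\gamma=\epsilon^3/(4\log_2(8/\epsilon))$. Suppose*

$$\Pr\Big\{\sum_{a\in A^*}\min\{|\mathcal V_a|,\gamma K\}\ge K\Big\}\ge p .$$

*In time $\mathcal T/p$ we can find $A$ with*

$$\Pr\{|\mathcal N(A)|\ge(1-1/e-2\epsilon)K\}\;\ge\;p .$$

Since $\gamma$ does not depend on $p$, this covers arbitrarily high quantiles of the cascade size, including those far above the mean.

Finally, both constants are best possible. This follows from Feige's hardness theorem for maximum coverage [19] (see Appendix F).

**Theorem 5.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For every $\epsilon\in(0,1/10]$ there is a constant $p>0$ with the following property. Given that some $C$ candidates reach $K$ nodes with probability at least $p$, no randomized polynomial-time algorithm can guarantee to find a set $A$ of at most $C$ candidates with*

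1. *$\Pr\{|\mathcal N(A)|\ge(1-1/e+\epsilon)K\}>0$,*

*and none can guarantee to find one with*

2. *$\Pr\{|\mathcal N(A)|\ge\sqrt K\}\ge(1-1/e+\epsilon)p$.*

## 7 Conclusions

Independent transmission times allow a greedy algorithm to optimize the upper tail of the cascade size, although the objective is not submodular. The sampling procedure used for expected influence still suffices, and only the score of a sample changes. Our results are theoretical, and we have not optimized the polynomial factors. We leave two questions open. Can one reach $(1-1/e-\epsilon)K$ nodes with probability $\Omega(p)$ without the hypothesis of Theorem 4? Can the running time be made polynomial in $\log(1/p)$ for useful classes of networks?

## References

[1] D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[2] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

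[3] M. Gomez-Rodriguez, D. Balduzzi, B. Schölkopf. Uncovering the temporal dynamics of diffusion networks. *ICML*, 2011.

[4] M. Gomez-Rodriguez, B. Schölkopf. Influence maximization in continuous time diffusion networks. *ICML*, 2012.

[5] N. Du, L. Song, M. Gomez-Rodriguez, H. Zha. Scalable influence estimation in continuous-time diffusion networks. *NIPS*, 2013.

[6] E. Cohen. Size-estimation framework with applications to transitive closure and reachability. *JCSS*, 1997.

[7] C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014.

[8] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[9] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

[10] P. Zhang, W. Chen, X. Sun, Y. Wang, J. Zhang. Minimizing seed set selection with probabilistic coverage guarantee in a social network. *KDD*, 2014.

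[11] T. Maehara. Risk averse submodular utility maximization. *Operations Research Letters*, 2015.

[12] N. Ohsaka, Y. Yoshida. Portfolio optimization for influence spread. *WWW*, 2017.

[13] B. Wilder. Risk-sensitive submodular optimization. *AAAI*, 2018.

[14] J. Li, A. Deshpande. Maximizing expected utility for stochastic combinatorial optimization problems. *FOCS*, 2011.

[15] K. Marton. A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory*, 1986.

[16] M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

[17] J. van den Berg, H. Kesten. Inequalities with applications to percolation and reliability. *Journal of Applied Probability*, 1985.

[18] C. Harshaw, M. Feldman, J. Ward, A. Karbasi. Submodular maximization beyond non-negativity: guarantees, fast algorithms, and applications. *ICML*, 2019.

[19] U. Feige. A threshold of ln n for approximating set cover. *JACM*, 1998.

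## Appendix A: Lemma 1

**One edge.** Let $g,g'$ be densities on $[0,1]$ with distribution functions $F_1,F_2$, and let $U$ be uniform. The variable $\max\{F_1^{-1}(U),F_2^{-1}(U)\}$ has distribution function $\min\{F_1,F_2\}$. This function is absolutely continuous, and at almost every point its derivative $h$ equals $g$ or $g'$. The function $\psi(t)=t\ln t-t+1$ is nonnegative, and $H(\cdot)=\int\psi(\cdot)$ for densities. Hence

$$H(h)=\int\psi(h)\le\int\psi(g)+\int\psi(g')=H(g)+H(g'). \tag{4}$$

**The coupling.** Let $u\propto e^{\phi(S(A;\cdot))}$ be the required density of $X$. Take independent uniform variables $U_1,\dots,U_{|\mathcal E|}$, and let $\mathcal F_i$ be generated by the first $i$ of them.

We reveal $X$ and $Y$ together, one edge at a time. The order $e_1,e_2,\dots$ is the one in which Dijkstra's algorithm from $A^*$ reads the edges of $Y$. It reads all outgoing edges of a node after settling that node. Edges that it never reads come last, in a fixed order, and have no owner. Both $e_i$ and its owner are $\mathcal F_{i-1}$-measurable.

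Let $g_i$ be the conditional density of coordinate $e_i$ under $u$, given the revealed coordinates of $X$. Define $g_i'$ in the same way from $w$ and $Y$. Obtain $X_{e_i}$ and $Y_{e_i}$ by applying the quantile functions of $g_i$ and $g_i'$ to the *same* variable $U_i$.

**Marginals and entropies.** We check that the adaptive order does no harm. For a function $G$ on $\Omega$, let $I_i(G)$ be its integral over the unrevealed coordinates, with $e_1,\dots,e_i$ fixed at their values in $X$. Then $I_i(u)>0$ almost surely, and

$$g_i(X_{e_i})=I_i(u)/I_{i-1}(u).$$

For bounded $G$, Fubini's theorem shows that $I_i(Gu)/I_i(u)$ is an $\mathcal F_i$-martingale. It starts at $\int Gu$ and ends at $G(X)$, so $X$ has density $u$.

Moreover, $\mathbb E\,H(g_i)=\mathbb E\ln g_i(X_{e_i})$, and these logarithms sum to $\ln u(X)$. Their negative parts have expectation at most $1/e$, so we may sum the expectations. The same argument applies to $Y$. Therefore $Y$ has density $w$, and

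$$\mathbb E\sum_iH(g_i)=H(u),\qquad \mathbb E\sum_iH(g_i')=H(w). \tag{5}$$

Define the cost of source $a$ as

$$\rho_a=\mathbb E\sum_iH(g_i')\,\mathbb I\{a\text{ owns }e_i\}.$$

Each edge has at most one owner and entropies are nonnegative, so $\sum_a\rho_a\le H(w)$.

**Adding one source.** Fix $a\in A^*$. Define a configuration $Z$ by $Z_e=\max\{X_e,Y_e\}$ if $a$ owns $e$, and $Z_e=X_e$ otherwise. Since $Z\ge X$, the sources $A$ still infect $\mathcal N(A;X)$. Since $Z\ge Y$ on the edges owned by $a$, that source still infects $\mathcal V_a(Y)$. Thus

$$S(A\cup\{a\};Z)\ge s+v_a. \tag{6}$$

Ownership of $e_i$ is decided before $U_i$ is drawn. By (4), the conditional density $h_i$ of $Z_{e_i}$ given $\mathcal F_{i-1}$ therefore satisfies

$$H(h_i)\le H(g_i)+H(g_i')\,\mathbb I\{a\text{ owns }e_i\}.$$

Put $G(x)=\phi'(S(A\cup\{a\};x))$. Let $L_i$ be the logarithm of the integral of $e^G$ over the unrevealed coordinates, with $e_1,\dots,e_i$ fixed at their values in $Z$. Applying (2) to coordinate $e_i$ gives

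$$\mathbb E[L_i\mid\mathcal F_{i-1}]\le L_{i-1}+H(h_i).$$

We have $L_0=\Lambda_{\phi'}(A\cup\{a\})$ and $L_{|\mathcal E|}=G(Z)$. Summing over $i$ and using (5) and (6),

$$\mathbb E\,\phi'(s+v_a)\le\Lambda_{\phi'}(A\cup\{a\})+H(u)+\rho_a .$$

The equality case of (2) gives $H(u)=\mathbb E\,\phi(s)-\Lambda_\phi(A)$. Substituting this and averaging over $a$ proves (3). The inequality $s+\sum_av_a\ge S(A^*;Y)$ holds because the territories partition $\mathcal N(A^*;Y)$. ∎

## Appendix B: Lemma 2

A sum of $m$ independent exponentials with a common rate is within relative error $\xi\le1$ of its mean, except with probability $2e^{-\Omega(m\xi^2)}$. With the stated $m$, all size estimates therefore have relative error at most $\eta/(4\Gamma)$, with probability at least $1-\delta/2$. Since $\phi_k$ is $\Gamma$-Lipschitz and constant beyond $1$, this gives $|\phi_k(\hat S)-\phi_k(S)|\le\eta/4$. The chosen candidate thus maximizes the sample average of $e^{\phi_k(S)}$ up to a factor $e^{-\eta/2}$.

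The variables $e^{\phi_k(S(A_{k-1}\cup\{a\}))-\phi_k(1)}$ lie in $[0,1]$. Let $\mu\ge\pi$ be the largest of their means. By Bernstein's inequality, all their sample averages are within $\eta\mu/16$ of their means, with probability at least $1-\delta/2$. The chosen candidate then has mean at least $(e^{-\eta/2}-\eta/8)\mu\ge e^{-\eta}\mu$. The running time is that of $nm$ calls to Cohen's algorithm. ∎

In the remaining proofs we apply this lemma with failure probability $\delta/(2C)$ per round, and assume that all rounds are accurate.

## Appendix C: Theorems 1 and 2

**Proof of Theorem 1.** Let $w\propto e^{\beta\theta f(A^*;\cdot)}$ and $y=\int f(A^*;\cdot)\,w$. By the equality case of (2),

$$\beta\theta y-H(w)=\ln\mathbb E\,e^{\beta\theta f(A^*)} .$$

Write $\theta_k=\theta q^{C-k}$ and $h(s)=\min\{s,1\}$, so that $\phi_k=\theta_kh$. We use this formula also for $k=0$.

Apply Lemma 1 with $A=A_{k-1}$, $\phi=\phi_{k-1}$ and $\phi'=\phi_k$. Since $h$ is concave and nondecreasing,

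$$\sum_a\big[h(s+v_a)-h(s)\big]\ge h\Big(s+\sum_av_a\Big)-h(s)\ge f(A^*;Y)-h(s).$$

As $\theta_kq=\theta_{k-1}$, it follows that

$$\frac1C\sum_a\phi_k(s+v_a)\ge\phi_{k-1}(s)+\frac{\theta_k}{C}f(A^*;Y).$$

The best candidate is at least as good as the average over $A^*$, so (3) gives

$$\Lambda_{\phi_k}(A_k)\ge\Lambda_{\phi_{k-1}}(A_{k-1})+\frac{\theta_ky-H(w)}{C}-\eta .$$

Now $\Lambda_{\phi_0}(\emptyset)=0$ and $\frac1C\sum_{k=1}^C\theta_k=(1-q^C)\theta\ge\beta\theta$. Summing over $k$ yields $\Lambda_{\phi_C}(A_C)\ge\beta\theta y-H(w)-C\eta$, which is the claim. ∎

**Proof of Theorem 2.** Take $\theta=\epsilon^{-1}\ln(4/p)$ and $\eta=(\ln2)/C$. Let $P=\Pr\{f(A_C)\ge\beta-\epsilon\}$. Theorem 1 gives

$$\frac p2\,e^{\beta\theta}\le\mathbb E\,e^{\theta f(A_C)}\le Pe^{\theta}+e^{(\beta-\epsilon)\theta}=Pe^\theta+\frac p4\,e^{\beta\theta}.$$

Hence $P\ge(p/4)e^{-\theta/e}=(p/4)^{1+1/(e\epsilon)}$. The running time follows from Lemma 2 with $\pi=e^{-\theta}$ and $\Gamma=\theta$. ∎

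## Appendix D: Theorem 3

**Parameters.** We need $t\in(0,1/4]$ and $\ell>0$ such that $\kappa=\beta pe^\ell$ is less than $1$ and

$$(1-\kappa)\,\frac{1-t}{2t}\,\ell\;>\;\frac\ell2+\ln\frac1{1-\kappa}+\ln\frac2{\epsilon p}. \tag{7}$$

- For general $p$, take $e^\ell=5/(4p)$ and $1/t=17+50\ln(8/\epsilon)$. Then $\kappa<4/5$ and $\ell>1/5$. The left side of (7) exceeds $\frac85\ell+\ln(8/\epsilon)$, and the right side is at most $\frac32\ell+\ln(8/\epsilon)$.
- For $p\le\epsilon^{1+1/\epsilon}$, take $e^\ell=\epsilon/p$ and $t=1/4-\epsilon$. Then $\kappa\le\epsilon$ and $\epsilon\ell\ge\ln(1/\epsilon)$. The left side is at least $\frac32(1+4\epsilon)\ell$, and the right side is at most $\frac32\ell+3\ln(1/\epsilon)$.

We prove the theorem with $\alpha=(1-\epsilon)t$, which is at least the claimed value. Let $\mathcal B$ be the event that some $a\in A^*$ has $S(\{a\})\ge t$.

**Algorithm.** Run ViralMax with $\eta=(\ln2)/C$ and the same function in every round,

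$$\phi(s)=\frac{\ell}{2t}\min\{s,2t\}.$$

Lemma 2 applies with $\pi=e^{-\ell}\ge4p/5$. Keep all the sets $A_0,\dots,A_C$.

Next, draw $O(C\epsilon^{-2}p^{-1}\log(|\mathcal V|/\delta))$ further configurations. Consider the event $\mathcal B$ and the events $\{S(A)\ge\alpha\}$ for all $|A|\le C$. By Bernstein's inequality and a union bound, we may assume that each of these events has empirical frequency within $\frac\epsilon{10}\max\{p,P\}$ of its probability $P$.

In each configuration, estimate all single-source cascade sizes to relative error $\epsilon/2$. Say that $a$ *covers* the configuration if its estimate is at least $(1-\epsilon/2)tK$. Then $S(\{a\})\ge t$ implies that $a$ covers it, which in turn implies $S(\{a\})\ge\alpha$. Run greedy maximum coverage, which has ratio $\beta$ [2], to obtain a set $A'$ of at most $C$ candidates.

Among $A',A_0,\dots,A_C$, return the set with the largest empirical frequency of $\{S(A)\ge\alpha\}$. These frequencies are computed exactly by shortest paths. The total time is $\mathcal T/p$.

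**Case 1: $\Pr(\mathcal B)\ge(1-\epsilon)p$.** The set $A^*$ covers at least a fraction $(1-1.1\epsilon)p$ of the configurations. Hence $A'$ has empirical frequency at least $\beta(1-1.1\epsilon)p$.

**Case 2: $\Pr(\mathcal B)<(1-\epsilon)p$.** The event $\{S(A^*)\ge1\}\setminus\mathcal B$ has probability at least $\epsilon p$. Let $w$ be the uniform density on it, so that $H(w)\le\ln(1/(\epsilon p))$.

We claim that some $A_k$ has $\Pr\{S(A_k)\ge t\}\ge\beta p$. Suppose not. Since $0\le\phi\le\ell$, for every $k$ the law with density proportional to $e^{\phi(S(A_k))}$ gives the event $\{S(A_k)\ge t\}$ probability at most $\kappa$.

Apply Lemma 1 to $A_{k-1}$ with $\phi'=\phi$. Since $Y\notin\mathcal B$, we have $v_a<t$ for every $a$. When $s<t$, all the points $s+v_a$ lie in the linear part of $\phi$, and

$$\sum_a\big[\phi(s+v_a)-\phi(s)\big]=\frac\ell{2t}\sum_av_a\ge\frac{1-t}{2t}\,\ell .$$

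When $s\ge t$, the sum is nonnegative. Summing (3) over the $C$ rounds gives

$$\Lambda_\phi(A_C)\ge(1-\kappa)\frac{1-t}{2t}\,\ell-\ln\frac2{\epsilon p}.$$

On the other hand,

$$(1-\kappa)\,\mathbb E\,e^{\phi(S(A_C))}\le\mathbb E\big[e^{\phi(S(A_C))}\,\mathbb I\{S(A_C)<t\}\big]\le e^{\ell/2}.$$

These two bounds contradict (7), which proves the claim. So some $A_k$ has empirical frequency at least $(\beta-\epsilon/10)p$.

In both cases, the returned set has empirical frequency at least $(\beta-0.7\epsilon)p$. Its true probability is either at least $p$, or within $\epsilon p/10$ of its frequency. It is therefore at least $(\beta-\epsilon)p$. ∎

## Appendix E: Theorem 4

Let $\rho=\ln(1/p)\ge\ln2$ and $\lambda=\epsilon^{-2}\ln(4/(\epsilon p))$. Then $\lambda\le\epsilon^{-2}\rho\log_2(8/\epsilon)$, so $\lambda\gamma\le\epsilon\rho/4$. Run ViralMax for $C'=\lfloor(1-\epsilon)C\rfloor$ rounds, with $\eta=\epsilon/(8C)$ and

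$$\phi_k(s)=-\lambda\,(b_k-s)_+^2,\qquad b_k=1-q^k .$$

Here $z_+=\max\{z,0\}$. This potential penalizes falling behind the usual greedy trajectory $b_k$.

Let $w$ be the uniform density on the event in the hypothesis, so that $H(w)\le\rho$. Apply Lemma 1 with $A=A_{k-1}$, $\phi=\phi_{k-1}$ and $\phi'=\phi_k$. We claim that

$$\frac1C\sum_a\phi_k(s+v_a)\ge\phi_{k-1}(s)-\frac{\lambda\gamma}{C}. \tag{8}$$

If $s\ge1$, all the potentials in (8) vanish. Suppose $s<1$. The territories are disjoint, so removing $\mathcal N(A;X)$ from them deletes at most $sK$ nodes in total. The hypothesis then gives $\sum_a\min\{v_a,\gamma\}\ge1-s$. Choose $0\le d_a\le\min\{v_a,\gamma\}$ with $\sum_ad_a=1-s$. For a uniformly random $a$, the variable $d_a$ has mean $(1-s)/C$ and variance at most $\gamma/C$.

For all real $z,z'$ we have $(z+z')_+^2\le z_+^2+2z_+z'+z'^2$. Also $b_k-s-(1-s)/C=q(b_{k-1}-s)$. Expanding around the mean of $d_a$ therefore gives

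$$\frac1C\sum_a(b_k-s-d_a)_+^2\le q^2(b_{k-1}-s)_+^2+\frac\gamma C .$$

Since $d_a\le v_a$, this proves (8).

We have $\Lambda_{\phi_0}(\emptyset)=0$ and $C\eta\le\epsilon\rho/4$. By (3) and (8), for every $k\le C'$,

$$\Lambda_{\phi_k}(A_k)\ge-\frac kC\,(\rho+\lambda\gamma+C\eta)\ge-(1-\epsilon)(1+\epsilon/2)\rho\ge-(1-\epsilon/2)\rho .$$

The same bound holds for the best candidate in round $k$ whenever the earlier rounds are accurate. So Lemma 2 applies inductively with $\pi=p$ and $\Gamma=2\lambda$, which gives the running time.

Let $P=\Pr\{S(A_{C'})\ge b_{C'}-\epsilon\}$. Since $\phi_{C'}\le0$,

$$P+\frac{\epsilon p}{4}=P+e^{-\lambda\epsilon^2}\ge\mathbb E\,e^{\phi_{C'}(S(A_{C'}))}\ge p\,e^{\epsilon\rho/2}\ge p\Big(1+\frac\epsilon4\Big).$$

Hence $P\ge p$. Finally, the hypothesis forces $C\ge1/\gamma$, so $C'/C\ge1-\epsilon-\gamma$ and $b_{C'}\ge1-e^{-1+\epsilon+\gamma}\ge\beta-\epsilon$. ∎

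## Appendix F: Theorem 5

Feige [19] proved that, for every $\xi>0$, it is NP-hard to distinguish set systems in which some $C$ sets cover the universe $\mathcal U$ from those in which any $C$ sets cover at most $(\beta+\xi)|\mathcal U|$ elements. Take $\xi=\epsilon/4$ and $p=\xi(1-\xi)$. By duplicating elements, we may assume $C\le\xi|\mathcal U|$. Create one candidate for each set, with edges of transmission time $0$ to its elements.

For part 1, let $K=|\mathcal U|$. A cover reaches $K$ nodes with probability one. In a negative instance, no $C$ candidates ever reach more than $(\beta+2\xi)K$ nodes.

For part 2, add a hub with edges of time $0$ to $K=(C+|\mathcal U|+1)^2$ leaves. Join each element to the hub by an edge whose time is $0$ with probability $\xi/|\mathcal U|$, and $\infty$ otherwise. A cascade reaches $\sqrt K$ nodes exactly when it infects the hub, and it then reaches $K$ nodes. A cover does this with probability at least $1-e^{-\xi}\ge p$. In a negative instance, the probability is at most $(\beta+\xi)\xi<(\beta+\epsilon)p$.

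In either part, counting the elements covered by the algorithm's output would distinguish the two kinds of instance. ∎
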